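\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Single-item lot sizing with inventory bounds in pseudopolynomial time and polynomial space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the memory needed to solve deterministic single-item lot sizing with
integer data, piecewise-linear procurement costs, linear holding costs, and
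time-varying inventory bounds. The model includes period-dependent all-units
discounts, setup charges, and order limits. The standard dynamic programs store
a full layer of states, which can be exponentially larger than the input. We
show that this is unnecessary. For every fixed $\eps>0$, an optimal plan can be
found deterministically in polynomial space and in time $(1+\OPT)W^{1+\eps}$
times a polynomial in the input length. Here $W$ is the inventory range and
$\OPT$ is the optimal cost. The factor $1+\OPT$ is not needed for feasibility
or for approximation to a fixed relative error. For $n$ periods, a fixed number
$m$ of common thresholds, and polynomially bounded integer cost coefficients, we
obtain $n^{O(m/\eps)}$ time and $n^{2+\eps}$ space, up to polynomial factors in
the bit length of the numbers. The earlier space bound is $O_m(n^{m+1})$. The
method defines critical states at every numerical scale and joins them by
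polynomial interpolation. It also minimizes the weighted number of tardy jobs on
one machine in pseudopolynomial time and polynomial space. The same guarantee for
two jointly ordered items would refute a conjecture of Pilipczuk and Wrochna.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
A dynamic program for lot sizing moves through the horizon with a table that
holds one value for each relevant inventory level. Quantity discounts, setup
charges, and order limits can make this table exponentially larger than the
input. \citet{papcritical2026} studies both time and working space for all-units
discounts with variable inventory bounds. With $n$ periods and $m$ common
threshold values, the critical-state algorithm of that paper stores
$O_m(n^{m+1})$ numbers. With period-dependent thresholds its state set can be
exponential, and its lattice alternative stores one number for each of $W$
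inventory levels. In each case the memory contains at least one whole layer of
the recurrence.

This paper shows that a layer need not be stored. For integer data, the problem
can be solved in pseudopolynomial time and polynomial space simultaneously. This
holds for arbitrary piecewise-linear procurement costs, linear holding costs, and
arbitrary inventory bounds. The running time is pseudopolynomial in the costs as
well as the quantities.

The idea is to examine quantities one digit at a time. The leading digits of the
inventory usually decide whether a bound holds. The remaining digits matter only
when the leading digits nearly agree with those of the bound, and then the
leading digits have few possible values. Between two such events, the remaining
digits are merely added up. Their sum can be recorded in the exponent of an
indeterminate and recovered by interpolation. Repeating this at every digit
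replaces one large table by a short stack of small ones.

\subsection{Related literature and positioning}
\citet{florian1980} prove that capacitated lot sizing is NP-hard and give a
pseudopolynomial dynamic program. \citet{shaw1998} give a faster one for
piecewise-linear production costs. A fixed number of common breakpoints permits
polynomial algorithms \citep{koca2014,ou2017}, and \citet{mehiri2026} derive
further polynomial cases from additive structure. These methods keep a table
indexed by inventory or production levels. Small space is available in special
cases, such as one all-units threshold without setups or capacities
\citep{papuncap2026}.

The technique of \citet{hirschberg1975} avoids storing all layers, but still
needs one. The recursion of \citet{savitch1970} tries every midpoint inventory
and runs in polynomial space. Its time is $W^{O(\log n)}$, which is not
pseudopolynomial.

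The closest algorithmic work is that of \citet{lokshtanov2010}. They solve
subset sum and knapsack in pseudopolynomial time and polynomial space by
evaluating generating functions. Their knapsack time is the product of the weight
and value ranges, up to polynomial factors. \citet{kane2010} gives a finite-field
method for subset sum, which we use to extract costs. Faster low-space subset-sum
algorithms are due to \citet{bringmann2017} and \citet{jin2021}. In these
problems only the final sums are constrained. Lot sizing constrains every partial
sum, even with unlimited storage. Each constraint truncates the generating
function, and truncation cannot be performed at a single evaluation point. Our
contribution is a way to handle these $n$ truncations. To our knowledge, no
pseudopolynomial-time, polynomial-space algorithm was known even for classical
capacitated lot sizing.

We take the use of inventory bounds as anchors for critical states from
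\citet{papcritical2026}; the underlying structure goes back to \citet{love1973}
and \citet{swoveland1975}. \citet{fearnley2015} treat the digits of a bounded
counter as a stack in a hardness proof, and \citet{pilipczuk2018} relate bounded
stacks to space-efficient algorithms. Both ideas motivate our recursion, although
its proof does not use their results.

\subsection{Results and organization}
Table~\ref{tab:bounds} summarizes the bounds. The new algorithms save space at
the expense of time. Up to $W^\eps$ and polynomial factors, the time in
Theorem~\ref{thm:main}(a) matches that of \citet{lokshtanov2010} for the special
case of knapsack.

\begin{table}[htbp]\centering\small
\caption{Bounds for fixed $\eps>0$. The earlier bounds are those of
\citet{papcritical2026} for all-units discounts. The new bounds require integer
data. The upper block omits polynomial factors in the input length. The lower
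block fixes $m$ and omits polynomial factors in the bit length of a number.}
\label{tab:bounds}
\begin{tabular}{llll}
\toprule
Method&Scope&Time&Space\\
\midrule
Earlier lattice method&exact&$W$&$W$\\
Theorem~\ref{thm:main}(a)&exact&$(1+\OPT)W^{1+\eps}$&polynomial\\
Corollary~\ref{cor:approx}&fixed relative error&$W^{1+\eps}$&polynomial\\
\midrule
Earlier critical grid&exact, arbitrary prices&$n^{m+2}$&$n^{m+1}$\\
Theorem~\ref{thm:thresholds}&exact, cost coefficients $n^{O(1)}$&$n^{O(m/\eps)}$&$n^{2+\eps}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} states the model and expresses it through weighted walks.
Section~\ref{sec:scales} evaluates the total weight of these walks in polynomial
space. Section~\ref{sec:optimization} derives the optimization algorithms, and
Section~\ref{sec:thresholds} removes the dependence on $W$ for common thresholds.
Section~\ref{sec:two} gives the obstruction for two inventories.
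Section~\ref{sec:conclusion} states what remains open.

\section{Model and preliminary reductions}\label{sec:model}
\subsection{Inventory and procurement}
Period $t\in\{1,\ldots,n\}$ has demand $d_t\ge0$, holding rate $h_t\ge0$, and
inventory bound $B_t\ge0$. Orders $x_t$ determine the inventories $I_0=0$ and
$I_t=I_{t-1}+x_t-d_t$. The cost of a plan is
\begin{equation}
 C(x)=\sum_{t=1}^n\bigl(f_t(x_t)+h_tI_t+\sigma_t(I_t)\bigr).\label{eq:cost}
\end{equation}
The functions $f_t,\sigma_t:\mathbb R\to[0,+\infty]$ are lower semicontinuous.
A plan is feasible if its cost is finite.

The procurement cost $f_t$ is infinite for negative orders and has a finite set
of breakpoints that contains zero. A \emph{piece} is a breakpoint or a maximal
open interval without breakpoints. On each piece, $f_t$ is either infinite or has
the form $px+\kappa$. This covers all-units and incremental discounts, setup
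charges, minimum order quantities, and order limits, all varying with time.

The storage charge $\sigma_t$ is a step function that is infinite outside
$[0,B_t]$. It is constant on every interval avoiding a finite nonempty set
$\A_t\subseteq[0,B_t]$ of \emph{anchors}. In the ordinary bounded-inventory
model, $\sigma_t$ is zero on an interval $[L_t,B_t]$ and infinite elsewhere, and
$\A_t=\{L_t,B_t\}$. Free and prescribed terminal inventory are both choices of
$\sigma_n$.

All demands, bounds, anchors, breakpoints, and finite cost coefficients are
integers written in binary. By appending a period with demand $B_n$, free
procurement, and no storage, we may assume that the last period has $B_n=0$ and
$\sigma_n(0)=0$. Put $\A_0=\{0\}$ and
\[
 W=1+\max_t B_t,\qquad S=\sum_{t=0}^n|\A_t|.
\]
Thus $S\ge n+1$, and $S\le2n+1$ in the ordinary bounded-inventory model.

Call $t$ an \emph{anchor time} of a plan if $I_t\in\A_t$. Times $0$ and $n$ are
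anchor times of every feasible plan. The following property is classical; we
include its short proof.

\begin{lemma}[Anchor structure]\label{lem:structure}
A feasible instance has an optimal plan in which, between consecutive anchor
times, at most one order is not a breakpoint. This plan is integral.
\end{lemma}
\begin{proof}
Inventories are bounded and the cost is lower semicontinuous, so the optimal
plans form a nonempty compact set. Choose the one with lexicographically least
inventory vector. Suppose that $x_i$ and $x_j$, with $i<j$, are not breakpoints
and that none of $i,\ldots,j-1$ is an anchor time. Add the same small amount to
$I_i,\ldots,I_{j-1}$. The cost is affine in this amount near zero, and hence
constant by optimality. A negative amount contradicts the choice of the plan.
Finally, the balance between two integer anchors makes the one remaining order
an integer.
\end{proof}

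From now on all plans are integral, and pieces are intervals of integers.

\subsection{Weighted walks}\label{sec:walks}
Let $\rho$ be a prime and let $z$ be a nonzero element of the field $\F_\rho$.
We will optimize by evaluating
\begin{equation}
 Z(z)=\sum_{x\text{ feasible}}z^{C(x)}.\label{eq:generating}
\end{equation}
Define the \emph{level} $y_t=I_t+tW$ and put $X=2W$. In a feasible plan, the step
$y_t-y_{t-1}=x_t-d_t+W$ belongs to $\{0,\ldots,X-1\}$. With
$\eta_t=\sum_{k\ge t}h_k$, the total holding cost is
$\sum_t\eta_t(x_t-d_t)$. Using the convention $z^{+\infty}=0$, set
\[
 \alpha_t(\xi)=z^{f_t(\xi-W+d_t)+\eta_t(\xi-W)}\quad(0\le\xi<X),
 \qquad \gamma_t(y)=z^{\sigma_t(y-tW)},
\]
and let $\alpha_t(\xi)=0$ for all other integers $\xi$. Then
\begin{equation}
 Z(z)=\sum_{\substack{y_0,\ldots,y_n\in\Z\\y_0=0,\ y_n=nW}}\;
 \prod_{t=1}^n\alpha_t(y_t-y_{t-1})\prod_{t=1}^{n-1}\gamma_t(y_t).
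 \label{eq:walksum}
\end{equation}
Two properties of these weights will be used. On each piece, $\alpha_t(\xi)$ is
a constant multiple of $\theta^\xi$ for some $\theta\in\F_\rho$. Also, $\gamma_t$
has the same value at any two levels lying strictly on the same side of every
shifted anchor in $\widehat\A_t=\A_t+tW$.

\subsection{Computational model}
The input is read-only. We count time in bit operations on a random-access
machine and working space in bits. Let $N$ be the input length, let $P$ be the
total number of pieces, and let
\[
 \lambda=\lceil\log_2(2+P+S+\text{largest absolute input number})\rceil.
\]
Every feasible plan has cost $2^{O(\lambda)}$. We fix $0<\eps\le1$.
Multiplicative constants may depend on $\eps$; dependence in exponents of the
time and space bounds is displayed.

\section{Critical states at every scale}\label{sec:scales}
\subsection{Coarse levels and their weights}
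Choose an integer base $b\ge2$, and assume $\rho>nb$. Let $H$ be the least integer
with $b^H>X$. At \emph{depth} $j\in\{0,\ldots,H\}$, levels are measured in units of
$b^j$. The \emph{critical levels} at time $t$ and depth $j$ are
\begin{equation}
 \Gamma^j_t=\{y\in\Z:\ |y-a/b^j|\le2(n+1)\text{ for some }a\in\widehat\A_t\}.
 \label{eq:critical}
\end{equation}
Each depth has $O(Sn)$ critical states in total, whatever the value of $W$.

Put $\alpha^0_t=\alpha_t$ and $\gamma^0_t=\gamma_t$. For parameters
$\zeta_0,\ldots,\zeta_{H-1}$, define
\begin{equation}
 \alpha^{j+1}_t(\xi)=\sum_{r=0}^{b-1}\alpha^j_t(b\xi+r)\,\zeta_j^{\,r},
 \qquad
 \gamma^{j+1}_t(y)=\begin{cases}
 0,&y\in\Gamma^{j+1}_t,\\
 \gamma_t(b^{j+1}y),&y\notin\Gamma^{j+1}_t.
 \end{cases}\label{eq:coarse}
\end{equation}
The exponent of $\zeta_j$ records the digit removed from a step. For $s<t$, the
\emph{transfer} at depth $j$ is
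\begin{equation}
 K^j(s,u;t,v)=\sum_{\substack{y_s,\ldots,y_t\in\Z\\y_s=u,\ y_t=v}}\;
 \prod_{k=s+1}^t\alpha^j_k(y_k-y_{k-1})\prod_{k=s+1}^{t-1}\gamma^j_k(y_k).
 \label{eq:transfer}
\end{equation}
It depends on $\zeta_0,\ldots,\zeta_{j-1}$, and only walks with nonnegative steps
contribute. We need $Z(z)=K^0(0,0;n,nW)$. At positive depth, a walk contributes
only if it avoids critical levels at all intermediate times.

Truncating a starting level and at most $n$ steps loses less than $n+1$ coarse
units. We therefore associate with a coarse level $y'$ the window
\[
 J(y')=\{y\in\Z:\ by'\le y<b(y'+n+1)\}.
\]

\begin{lemma}[Noncritical windows]\label{lem:window}
If $y'\notin\Gamma^{j+1}_t$ and $y\in J(y')$, then $y\notin\Gamma^j_t$ and
$\gamma^j_t(y)=\gamma^{j+1}_t(y')$.
\end{lemma}
\begin{proof}
Let $a\in\widehat\A_t$. The distance from $y'$ to $a/b^{j+1}$ exceeds $2(n+1)$,
while $0\le y/b-y'<n+1$. Hence $y/b$ lies on the same side of $a/b^{j+1}$ as
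$y'$, at distance greater than $n+1$. Multiplication by $b\ge2$ gives
$|y-a/b^j|>2(n+1)$, so $y\notin\Gamma^j_t$. Moreover, $b^jy$ and $b^{j+1}y'$ lie
strictly on the same side of every such $a$. Therefore
$\gamma^j_t(y)=\gamma_t(b^jy)=\gamma_t(b^{j+1}y')=\gamma^{j+1}_t(y')$.
\end{proof}

\subsection{Restoring one digit}
Fix $j<H$ and field values for $\zeta_0,\ldots,\zeta_{j-1}$. Every transfer at
depth $j+1$ is then a polynomial in $\zeta_j$ of degree at most $n(b-1)$. Write
$[\zeta_j^r]$ for the extraction of a coefficient.

Algorithm~\ref{alg:digit} computes transfers at depth $j$ from these
coefficients. Its table contains the source $(s,u)$ and the states $(k,y)$ with
$k>s$ and $y\in J(v')$ for some $v'\in\Gamma^{j+1}_k$. Each such level is within
$3(n+1)b$ of $a/b^j$ for some $a\in\widehat\A_k$. The table thus has $O(Snb)$
entries.

\begin{algorithm}[htbp]
\caption{Transfers at depth $j$ from a source $(s,u)$}\label{alg:digit}
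\begin{algorithmic}[1]
\State $A(s,u)\gets1$; all other table entries are zero
\For{$k=s,\ldots,n-1$ and each table state $(k,y)$}
 \State $w\gets A(k,y)$
 \If{$k>s$}
  \State $w\gets w\,\gamma^j_k(y)$
 \EndIf
 \For{$l=k+1,\ldots,n$ and $v'\in\Gamma^{j+1}_l$}
  \State obtain the polynomial $T=K^{j+1}(k,\lfloor y/b\rfloor;l,v')$\label{line:query}
  \For{$r=0,\ldots,n(b-1)$}
   \State add $w\,[\zeta_j^r]T$ to $A\bigl(l,\ bv'+(y\bmod b)+r\bigr)$
  \EndFor
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Every updated entry belongs to the table, because
$0\le(y\bmod b)+r<(n+1)b$.

\begin{proposition}[Correctness at one depth]\label{prop:digit}
When Algorithm~\ref{alg:digit} ends, $A(t,v)=K^j(s,u;t,v)$ for all $t>s$ and
$v\in\Gamma^j_t$.
\end{proposition}
\begin{proof}
Consider a walk at depth $j$ from $(s,u)$, with levels $y_\tau$ and steps
$\xi_\tau\ge0$. We define its \emph{restart times}. The first is $s$. Given a
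restart time $k$, follow the coarse walk
\[
 y'_l=\lfloor y_k/b\rfloor+\sum_{\tau=k+1}^l\lfloor\xi_\tau/b\rfloor.
\]
The next restart time is the first $l>k$, if any, with
$y'_l\in\Gamma^{j+1}_l$. This cuts the walk into stretches in a unique way.
Along the stretch starting at $k$,
\begin{equation}
 y_l=by'_l+(y_k\bmod b)+\sum_{\tau=k+1}^l(\xi_\tau\bmod b)\in J(y'_l).
 \label{eq:shadow}
\end{equation}

Fix a starting state $(k,y)$, a next restart time $l$, a coarse endpoint
$v'\in\Gamma^{j+1}_l$, and the value $r$ of the sum in~\eqref{eq:shadow}. We claim
that the total weight of the corresponding stretches, without level weights at
their two ends, is
\begin{equation}
 [\zeta_j^r]K^{j+1}(k,\lfloor y/b\rfloor;l,v').\label{eq:stretch}
\end{equation}
Expand the step weights in this transfer by~\eqref{eq:coarse}. Each term chooses
a quotient and a remainder for every step, and so specifies exactly one walk at
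depth $j$ from $(k,y)$. The coefficient selects the walks with remainder sum $r$.
A term whose coarse walk is critical strictly between $k$ and $l$ contains a zero
factor. In every other term, Lemma~\ref{lem:window} and~\eqref{eq:shadow} give
$\gamma^{j+1}_\tau(y'_\tau)=\gamma^j_\tau(y_\tau)$ for $k<\tau<l$. This proves
the claim.

The algorithm multiplies~\eqref{eq:stretch} by the weight accumulated at $(k,y)$
and, if $k>s$, by the level weight there. Induction on $l$ shows that $A(l,y)$ is
the total weight of those walks from $(s,u)$ to $(l,y)$ for which $l$ is a
restart time.

Finally, let a walk end at time $t$ in $v\in\Gamma^j_t$. Take its last restart
time before $t$. By~\eqref{eq:shadow}, $v\in J(y'_t)$, so Lemma~\ref{lem:window}
forces $y'_t\in\Gamma^{j+1}_t$. Thus $t$ is a restart time of every such walk,
and $A(t,v)$ counts them all.
\end{proof}

\subsection{The coarsest scale}
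\begin{lemma}[Last depth]\label{lem:leaf}
Given $\zeta_0,\ldots,\zeta_{H-1}\in\F_\rho$, a transfer at depth $H$ can be
computed with $(Nb)^{O(1)}$ arithmetic operations while storing $O(H)$ numbers.
\end{lemma}
\begin{proof}
Since $X<b^H$, the weight $\alpha^H_t$ vanishes away from zero. The transfer is
therefore zero unless $u=v$, in which case it is a single product of factors
$\alpha^H_k(0)$ and $\gamma^H_k(u)$. If $\xi_0,\ldots,\xi_{H-1}$ denote the
base-$b$ digits of $\xi$, then
\[
 \alpha^H_t(0)=\sum_{0\le\xi<X}\alpha_t(\xi)\prod_{i<H}\zeta_i^{\,\xi_i}.
\]
Each piece contributes a constant times a difference of two sums of the following
kind. Let $0\le c\le X$ have digits $c_i$, and put
$\omega_i=\theta^{b^i}\zeta_i$. Grouping the integers $\xi<c$ by the highest digit
in which they differ from $c$ gives
\[
 \sum_{0\le\xi<c}\theta^\xi\prod_{i<H}\zeta_i^{\,\xi_i}
 =\sum_{i<H}\Bigl(\prod_{i<l<H}\omega_l^{\,c_l}\Bigr)
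 \Bigl(\sum_{0\le r<c_i}\omega_i^{\,r}\Bigr)
 \prod_{l<i}\Bigl(\sum_{0\le r<b}\omega_l^{\,r}\Bigr).
\]
The right side can be evaluated within the stated bounds.
\end{proof}

\subsection{Two implementations of the recursion}
A polynomial in line~\ref{line:query} has degree less than $nb$. It can be
interpolated from its values at $\zeta_j=1,\ldots,nb$, which are distinct because
$\rho>nb$. We may compute all required polynomials together or compute each one
when it is needed.

\begin{theorem}[Polynomial-space evaluation]\label{thm:evaluation}
Suppose that $\rho>nb$ has $O(\lambda)$ bits. The value $Z(z)$ can be computed
\begin{enumerate}
\item[(a)] in time $X^{1+\eps}N^{O(1/\eps)}$ and space $N^{O(1/\eps)}$, when
$b=(n+1)^{\lceil1/\eps\rceil}$;
\item[(b)] in time $X^{O(1/\eps)}N^{O(1)}$ and space $O(S^{2+\eps}\lambda^2)$,
when $b=\lceil S^\eps\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
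(a) Call $(s,u)$ a \emph{near} state at depth $j$ if $|u-a/b^j|\le3(n+1)$ for some
$a\in\widehat\A_s$. A call at depth $j$ receives
$\zeta_0,\ldots,\zeta_{j-1}$ and returns the $O(S^2n^2)$ transfers from near
states to critical states. At depth zero these include $Z(z)$, since
$0\in\widehat\A_0$ and $nW\in\widehat\A_n$.

If Algorithm~\ref{alg:digit} starts from a near state, all sources in
line~\ref{line:query} are near at depth $j+1$. Indeed, for the initial state,
\[
 \bigl|\lfloor u/b\rfloor-a/b^{j+1}\bigr|\le\tfrac32(n+1)+1\le3(n+1).
\]
For every other table state, $y\in J(v')$ with $v'$ critical, and
$v'\le\lfloor y/b\rfloor\le v'+n$.

A call at depth $j<H$ therefore makes just $nb$ recursive calls, one for each
value of $\zeta_j$. It interpolates all entries and runs
Algorithm~\ref{alg:digit} from every near state. A call at depth $H$ uses
Lemma~\ref{lem:leaf}. Apart from recursion, a call takes $(Nb)^{O(1)}$ time and
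space. Since $n\le b^\eps$ and $b^H\le bX$, the number of calls is at most
\[
 2(nb)^H\le2(bX)^{1+\eps}.
\]
Only $H+1=O(\lambda)$ calls are active at once. This gives both bounds.

(b) Now a call returns one transfer to a critical state. It runs
Algorithm~\ref{alg:digit} once. Each execution of line~\ref{line:query} makes $nb$
recursive calls and interpolates one polynomial, which is discarded after use.
A call stores $O(Snb)$ field elements. Over all depths the space is
$O(Snb\lambda^2)=O(S^{2+\eps}\lambda^2)$.

A call makes $O(Snb)\cdot O(Sn)\cdot nb=S^{O(1)}$ recursive calls. As
$H\le1+\log X/(\eps\log S)$, there are $S^{O(1)}X^{O(1/\eps)}$ calls in total.
Each takes $N^{O(1)}$ time apart from recursion.
\end{proof}

\section{Optimization and plan recovery}\label{sec:optimization}
\subsection{The exact algorithm}
\begin{theorem}[Lot sizing in polynomial space]\label{thm:main}
For the integer-data model of Section~\ref{sec:model}, an optimal plan of a
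feasible instance can be found deterministically
\begin{enumerate}
\item[(a)] in time $(1+\OPT)W^{1+\eps}N^{O(1/\eps)}$ and space $N^{O(1/\eps)}$; or
\item[(b)] in time $(1+\OPT)(2W)^{O(1/\eps)}N^{O(1)}$ and space
$S^{2+\eps}\lambda^{O(1)}$.
\end{enumerate}
Feasibility can be decided within the same bounds without the factor $1+\OPT$.
\end{theorem}
\begin{proof}
We first decide whether some plan costs at most a given integer $U\ge0$. Forbid
all orders and inventories for which one of the $3n$ terms in~\eqref{eq:cost}
exceeds $U$. Since the terms are nonnegative, no plan of cost at most $U$ is lost.
This shortens the finite pieces and adds at most one anchor per period. The
modified data can be recomputed from the input when needed. Every remaining plan
has cost between $0$ and $3nU$.

Let $R_U$ be the number of plans of cost at most $U$. The sum of $z^e$ over the
nonzero elements of $\F_\rho$ is $-1$ if $\rho-1$ divides $e$, and zero otherwise.
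As in \citet{kane2010}, for a prime $\rho>3nU+1$ this gives
\begin{equation}
 R_U\equiv-\sum_{z=1}^{\rho-1}Z(z)\sum_{c=0}^Uz^{-c}\pmod\rho.
 \label{eq:count}
\end{equation}
The inner sum has a closed form. The outer sum is accumulated one term at a time
using Theorem~\ref{thm:evaluation}.

We have $0\le R_U\le W^n\le2^{n\lambda}$. Hence $R_U=0$ if and only if it vanishes
modulo $n\lambda+1$ distinct primes. Use the first primes above
\[
 \rho_0=3nU+nb+(n\lambda)^2+1.
\]
By Chebyshev's bounds they are all $O(\rho_0)$. They can be generated in order by
deterministic primality testing \citep{agrawal2004}. One decision thus requires
$O(n\lambda\rho_0)$ evaluations. Feasibility is the case $U=0$ after all finite
costs have been replaced by zero.

For a feasible instance, doubling followed by bisection finds $\OPT$ with
$O(\lambda)$ decisions, all having $U\le2\OPT$. In particular, the primes have
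$O(\lambda)$ bits. To recover a plan, suppose that $I_1,\ldots,I_{t-1}$ have been
fixed and extend to an optimal plan. Find by bisection the least $c$ for which
they extend to a plan with $I_t\le c$ and cost at most $\OPT$. Then fix $I_t=c$.
These restrictions add $O(n)$ anchors in total. Recovery uses $O(n\lambda)$
decisions and $O(n\lambda)$ further bits.
\end{proof}

For ordinary inventory bounds, the space in part (b) is
$n^{2+\eps}\lambda^{O(1)}$. It depends only polylogarithmically on the inventory
range, the prices, and the number of price tiers.

\subsection{Approximation with exact feasibility}
\begin{corollary}[Costs of unrestricted size]\label{cor:approx}
For $0<\delta\le1$, a feasible plan of cost at most $(1+\delta)\OPT$ can be found
in time $W^{1+\eps}(N/\delta)^{O(1/\eps)}$ and space $(N/\delta)^{O(1/\eps)}$,
provided that the instance is feasible.
\end{corollary}
\begin{proof}
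We may assume that $1/\delta$ is an integer. First test whether $\OPT=0$, and if
so apply Theorem~\ref{thm:main}(a). Otherwise use feasibility tests to find the
least $U\in\{1,2,4,\ldots\}$ for which some plan has all $3n$ cost terms at most
$U$. Then $U/2<\OPT\le3nU$.

Forbid terms exceeding $3nU$, put $\Delta=\delta U/(6n)$, and replace each
remaining term $c$ by $\lfloor c/\Delta\rfloor$. The rounded terms are step
functions with values at most $18n^2/\delta$. The rounded holding cost becomes
part of the storage charge. The new instance has input length and optimal cost
$(N/\delta)^{O(1)}$, so Theorem~\ref{thm:main}(a) gives the stated bounds. The
original cost of its optimal plan is at most
$\OPT+3n\Delta\le(1+\delta)\OPT$.
\end{proof}

The exponent of $W$ here is nearly optimal, even with unlimited memory.
Feasibility contains subset sum with target $W-1$. Under the Strong Exponential
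Time Hypothesis, that problem has no $W^{1-\eps}N^{O(1)}$ algorithm for any fixed
$\eps>0$ \citep{abboud2022}.

\subsection{Backlogging}
Allow $-B_t\le I_t\le B_t$ for $t<n$, set $W=1+2\max_tB_t$, and make zero an
anchor. Replace $h_tI_t$ by $h_tI_t+\beta_t\max\{0,-I_t\}$, where
$\beta_t\ge h_t$ is an integer. Thus $\beta_t$ is the sum of the holding and
backlogging rates.

\begin{corollary}[Backlogging]\label{cor:backlog}
If the numbers $\beta_t$ are all equal, or are bounded by a fixed polynomial in
$N$, then Theorem~\ref{thm:main}(a) also holds with backlogging.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:structure} is unchanged. Let $\mu_t$ be the sum of $\beta_k$ over
all $k\ge t$ with $I_k<0$. Under either hypothesis, $\mu_t$ lies in a known set of
polynomial size. Also $\mu_n=0$ and
\[
 \sum_t\beta_t\max\{0,-I_t\}=-\sum_t\mu_t(x_t-d_t).
\]
Use matrices indexed by this set as weights. Multiply $\alpha_t(\xi)$ by the
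diagonal matrix with entries $z^{-\mu(\xi-W)}$. Multiply $\gamma_t(y)$ by the
identity if $y\ge tW$, and otherwise by the zero--one matrix whose nonzero
positions are $(\mu,\mu-\beta_t)$. Take products in temporal order. Each plan has
exactly one consistent sequence of indices ending in zero, so $Z(z)$ is the sum
of column zero of the resulting matrix.

Section~\ref{sec:scales} never interchanges two weights, and interpolation and the
digit sums of Lemma~\ref{lem:leaf} apply entrywise. Its bounds therefore increase
only by a polynomial factor. The proof of Theorem~\ref{thm:main} applies with
holding and backlogging treated as one nonnegative term; bounding this term adds
at most two anchors per period.
\end{proof}

\subsection{A scheduling consequence}
The dynamic program of \citet{lawler1969} for the weighted number of tardy jobs
also stores a table of pseudopolynomial size.

\begin{corollary}[Tardy jobs]\label{cor:tardy}
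Consider jobs on one machine with positive integer processing times and weights,
total weight $w$, and integer due dates in $[0,D]$. The weighted number of tardy
jobs can be minimized in time $w(D+1)^{1+\eps}N^{O(1/\eps)}$ and space
$N^{O(1/\eps)}$.
\end{corollary}
\begin{proof}
Create one period per job, in nondecreasing order of due dates. Demands and
holding costs are zero, and $B_t$ is the due date. The only permitted orders are
zero, at a cost equal to the job's weight, and its processing time, at cost zero.
A set of jobs can be completed on time exactly when the corresponding plan is
feasible. Apply Theorem~\ref{thm:main}(a).
\end{proof}

\section{Common thresholds and quantities of unrestricted size}\label{sec:thresholds}
In this section the storage charges only impose bounds $L_t\le I_t\le B_t$, and
there is no backlogging. All positive procurement breakpoints belong to a set
$\{Q_1,\ldots,Q_m\}$, where $m\ge1$. The slopes $p$, intercepts $\kappa$, and
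holding rates are integers of absolute value at most $\pi$, where
$1\le\pi\le2^\lambda$. Demands, thresholds, and inventory bounds may be arbitrarily
large integers. Put $Q=(Q_0,\ldots,Q_m)$ with $Q_0=1$.

\subsection{Replacing the thresholds}
Replacing numbers by smaller ones that preserve comparisons is a standard device
\citep{frank1987}. We need a size bound with exponent linear in $m$, as in
\citet{eisenbrand2023}, together with a construction in small space.

\begin{lemma}[Small equivalent thresholds]\label{lem:surrogate}
For every integer $M\ge1$ there is a positive integer vector $q$, with entries at
most $((m+1)M)^{m+1}$, such that $c\cdot q$ and $c\cdot Q$ have the same sign for
all $c\in\{-M,\ldots,M\}^{m+1}$. It can be found in space polynomial in $m$,
$\lambda$, and $\log M$, and in time $(2M+1)^{m+1}$ times such a polynomial.
\end{lemma}
\begin{proof}
For each such $c$, impose $c\cdot\xi\ge1$ if $c\cdot Q>0$, and $c\cdot\xi=0$ if
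$c\cdot Q=0$. The resulting polyhedron contains $Q$ and satisfies $\xi_i\ge1$ for
all $i$. Its lexicographically least point is a vertex. By Cramer's rule,
multiplication by the least common denominator gives an integer vector $q$ with
entries at most $(m+1)!\,M^m$. This vector has the required signs.

Linear optimization over a rational polyhedron takes a number of operations and
separation queries polynomial in its dimension and the encoding length of one
defining inequality and the objective \citep[Chapter~6]{gls1988}. Minimize the
$m+1$ coordinates in turn, answering each separation query by enumerating the
vectors $c$.
\end{proof}

\subsection{Joining anchor times}
\begin{theorem}[Fixed set of thresholds]\label{thm:thresholds}
Under the assumptions of this section, an optimal plan can be found, or
infeasibility detected, in time $(2mn\pi)^{O(m/\eps)}\lambda^{O(1)}$ and space
$n^{2+\eps}(m\lambda)^{O(1)}$.
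\end{theorem}
\begin{proof}
Let $\mathcal K=\{0\}\times\{0,\ldots,n\}^m$, and write
$d(s,t)=d_{s+1}+\cdots+d_t$. For $s\le t$, an integer $I$, and $k\in\mathcal K$,
let $\Phi(s,t,I,k)$ be the least cost of periods $s+1,\ldots,t$ when $I_s=I$,
every order is a breakpoint, and the total order is $k\cdot Q$. For $s=t$ it is
zero if $k=0$ and infinite otherwise. We first compute one such value for $s<t$.
Take $q$ from Lemma~\ref{lem:surrogate} with $M=2n(n+1)\pi$.

At time $\tau$, a plan of this type has inventory
$I+k^\tau\cdot Q-d(s,\tau)$, where $k^\tau\in\mathcal K$ counts its orders so far.
The vectors $Q$ and $q$ order $\mathcal K$ in the same way, including ties. Hence
the inventory bounds at time $\tau$ are equivalent to a lower and an upper bound
on $k^\tau\cdot q$. We find them by scanning $\mathcal K$; if no vector is
admissible, then $\Phi=+\infty$. The condition on the total order becomes
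$k^t\cdot q=k\cdot q$.

Up to a constant independent of the plan, its cost is $\sum_\tau c^\tau\cdot Q$.
Here an order $Q_i$ in period $\tau$, priced at $pQ_i+\kappa$, contributes
\[
 c^\tau=\kappa e_0+(p+h_\tau+\cdots+h_t)e_i,
\]
where $e_0,\ldots,e_m$ are the unit vectors. A zero order contributes
$f_\tau(0)e_0$. The entries of $\sum_\tau c^\tau$ have absolute value at most
$M/2$. Replacing $Q$ by $q$ therefore preserves every cost comparison between two
plans. It also preserves the inequalities $c^\tau\cdot Q\ge0$.

We obtain an equivalent instance with zero demands and holding rates, orders
$q_i$ in place of $Q_i$, order costs $c^\tau\cdot q$, and ordinary inventory
bounds. Its inventory range and finite plan costs are $(2mn\pi)^{O(m)}$.
Theorem~\ref{thm:main}(b) solves it within the claimed time and space. Evaluating
the returned plan with the original data gives $\Phi$.

Now form an acyclic graph on the $O(n)$ pairs $(t,a)$ with $a\in\A_t$. For $s<t$,
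the length of the arc from $(s,a)$ to $(t,a')$ is the minimum of
\[
 \Phi(s,r-1,a,k)+f_r(I^+-I^-+d_r)+h_rI^++\sigma_r(I^+)+\Phi(r,t,I^+,k')
\]
over $s<r\le t$ and $k,k'\in\mathcal K$, where
\[
 I^-=a+k\cdot Q-d(s,r-1),\qquad I^+=a'-k'\cdot Q+d(r,t).
\]
Every finite path from $(0,0)$ to $(n,0)$ describes a feasible plan of the same
cost. By Lemma~\ref{lem:structure}, some path describes an optimal plan. Compute a
shortest path, evaluating each arc when it is needed and retaining only labels
and predecessors. This takes $O(n^3(n+1)^{2m})$ evaluations of $\Phi$. Recomputing
the arcs on the path recovers the orders.
\end{proof}

For fixed $m$ and polynomially bounded cost coefficients, the time remains
polynomial, while the exponent of $n$ in the space bound no longer depends on $m$.

\section{An obstruction for two inventories}\label{sec:two}
Without intermediate bounds, generating functions handle any fixed number of
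sums. With such bounds, the restriction to one inventory appears essential.
Consider two items with separate demands and inventory bounds, where each period
selects a pair of order quantities from an explicit list.

\citet{pilipczuk2018} conjecture that a longest common subsequence of $k$ strings
with total length $\ell$ cannot be determined in time $\ell^{g(k)}$ and space
$g(k)\ell^{O(1)}$ simultaneously, for any computable function $g$. The usual
simulation of a tape by two stacks gives the following.

\begin{proposition}[Two jointly ordered items]\label{prop:two}
If feasibility for this two-item model can be decided in time $(NW)^{O(1)}$ and
space $N^{O(1)}$, then that conjecture is false.
\end{proposition}
\begin{proof}
Let $R=\ell+1$, and number the letters from $1$ to at most $\ell$. Regard each
inventory as a stack of base-$R$ digits, with the most significant digit on top.
The stack heights will depend only on the period. Pushing digits adds a known
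number. To pop digits, guess their values, subtract them, and bound the inventory
between $0$ and $R^i-1$, where $i$ is the remaining height. These bounds hold
exactly when the guess is correct. One period can pop from one stack and push onto
the other, since the two changes are selected together.

Initially, the first stack holds $k$ zeros, representing positions in the $k$
strings. A round begins by pushing any letter $c$ onto this stack. Two periods
then process each string. The first pops $c$ and the current position from the
first stack. It pushes onto the second stack the position of the next occurrence
of $c$, followed by $c$. This option is omitted if there is no next occurrence.
The second period moves $c$ back to the first stack. After all strings have been
processed, pop $c$ and move the $k$ positions back one at a time, which restores
their order.

A sequence of $r$ rounds is feasible exactly when the strings have a common
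subsequence of length $r$. There are $O(kr)$ periods with at most $R^2$ options
each, and $W\le R^{k+1}$. Adding $R^{k+1}$ to every demand and every listed change
makes all orders nonnegative. For $r\le\ell$ the input has polynomial length.
The assumed algorithm would thus use time $\ell^{O(k)}$ and polynomial space.
\end{proof}

\section{Discussion and conclusions}\label{sec:conclusion}
For integer data, piecewise-linear procurement costs, and linear holding costs,
single-item lot sizing can be solved in pseudopolynomial time without a table of
pseudopolynomial size. Period-dependent thresholds may generate exponentially
many critical levels at full precision. At each separate scale, however, only
$O(n)$ levels per anchor need special treatment, and interpolation accounts for
the walks between them.

The results concern worst-case complexity. The algorithms are slower than the
table-based methods, their polynomial factors are large, and they have not been
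implemented.

Two questions remain open here. First, the exact running times depend on the
magnitude of the costs, whereas the arithmetic bounds of \citet{papcritical2026}
do not. Removing the factor $1+\OPT$ from Theorem~\ref{thm:main} would solve
knapsack with binary profits in polynomial space and in time polynomial in the
capacity and input length. We know of no such algorithm. Second,
Corollary~\ref{cor:backlog} does not cover large time-varying backlogging rates,
or general piecewise-linear inventory costs. For these, the cost of a low-order
digit depends on the later course of the walk.

\end{document}
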